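# Labelling to Solve Delta-Matroid Constraints on a Graph

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Balinski [1] presented his labelling method for matchings as a step toward integer programming on a graph, in which each variable enters at most two constraints. This paper settles the feasibility question for such systems when the variables are 0–1 and each constraint is a delta-matroid given by the list of its solutions. We give a deterministic algorithm that finds a solution, or shows that none exists, in polynomial time.

By a theorem of Feder [8], this was the one case missing from the classification of Boolean constraint problems with constants and two occurrences of each variable. Kazda, Kolmogorov and Rolínek [12] solved the case of even delta-matroids, and a class reducible to it, by shrinking blossoms. Like Balinski, we shrink nothing: we attach labels to the vertices of the given graph. Edge weights are not treated.

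Section 2 states the problem. Section 3 gives the labelling rules, and Section 4 describes the labelled graph when they stop. Section 5 assembles the algorithm, and Section 6 draws consequences.

## 2. THE PROBLEM

Let (V, E) be a finite graph without loops; parallel edges are permitted. Each edge has two *ends*, and a set of edges is also regarded as the set of its ends. A *word* at a vertex v assigns 0 or 1 to each end at v. Its *parity* is that of its number of 1's. We write β + a for β with the value at a flipped.

A *network* N gives each vertex v a nonempty list D_v of *allowed* words; the other words are *forbidden*. Each D_v is a *delta-matroid* [2]: if allowed words β and β′ differ at a, then either β + a is allowed, or β + a + c is allowed for another end c at which they differ. The *size* of N is |V| + |E| + Σ|D_v|.

A *state* chooses an allowed word at each vertex. We write x △ y for the set of ends at which x and y differ. A *defect* of a state is an edge whose ends have different values. Two states have the *same defect* if they also agree at both ends of that edge. A *solution* is a state with no defect, and a *near-solution* is a state with exactly one.

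**Theorem 1.** *There is a deterministic algorithm, polynomial in the size of the network, which finds a solution or shows that none exists.*

Perfect matching [7] is the case in which each allowed word has a single 1. General factors with gaps of length at most one [5] form the symmetric case. Other classes were treated in [6], [8], [9] and [10]. For constraints given by lists, these are subsumed by the "efficiently coverable" delta-matroids of [12]. That class includes the *even* delta-matroids, in which all allowed words have one parity. With a membership oracle in place of the lists, even the special case of matroid parity takes exponential time [11].

To *pin* an end is to delete the words having one of the two values there. An end is *pinned* if it is constant on the allowed words. To *free* an end b is to allow β + b whenever β is allowed. Both operations preserve delta-matroids [4].

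If γ is forbidden and some γ + c is allowed, the *circuit* of γ is

Z(γ) = {c : γ + c is allowed}.

The following facts are forms of the circuit properties in [3].

**Lemma 1.** (i) *Every allowed word differs from γ somewhere on Z(γ).*

(ii) *A word γ′ agreeing with γ on Z(γ) is forbidden. If it has a circuit, that circuit is Z(γ).*

*Now let β be allowed, let β + a be forbidden, and let c ∈ Z(β + a) with c ≠ a.*

(iii) *A set of flips outside Z(β + a) leaves β allowed if and only if it leaves β + a + c allowed.*

(iv) *If b ∉ Z(β + a), β + b is forbidden, and β + a + c + b + d is allowed, then d ∈ Z(β + a) ∪ Z(β + b).*

*Proof.* Part (i) restates the exchange axiom. In (ii), part (i) shows that γ′ is forbidden and that Z(γ′) ⊆ Z(γ). The reverse inclusion then follows by symmetry. Part (iii) follows from (ii).

For (iv), suppose d lies in neither circuit, and apply the axiom at c toward β. This yields an allowed word obtained from β + a + b + d by undoing at most one of the three flips. Each such word agrees with β + a or with β + b on its circuit, contradicting (i). ∎

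Flip an end a of a defect. If the new word is allowed, the defect is *absorbed*. Otherwise we may flip another end c of the circuit, and this is a *pass*. A pass moves the defect to the edge of c, or cancels it against a defect already there. Passes preserve the parity at every vertex, and a pass that moves a defect can be reversed. A *walk* is a sequence of passes.

Suppose a defect of one state is not a defect of a state y. To *chase* it toward y is to take such steps, flipping only ends that differ from y. Lemma 1(i) makes this possible. The chase stops when the defect is absorbed, is cancelled, or becomes a defect of y.

**Lemma 2.** (i) *Let a pass take the near-solution x to x′, and let z be a near-solution with the same defect as x. Chasing z toward x′ gives either a solution, or a near-solution z′ with the defect of x′ and with z′ △ x′ ⊆ z △ x.*

(ii) *Let the defect of the near-solution x lie in U ⊆ E. Suppose that for each edge of U we have a near-solution with its defect on that edge, agreeing with x outside U. Let z be a near-solution agreeing with x outside U, except perhaps at one end of its defect. Then we can find a solution agreeing with x outside U, or a walk of O(|E|³) passes from z to x in which every later defect lies in U.*

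*Proof.* In (i), the first flip repairs one of the two ends at which x′ differs from x. The other belongs to the defect of x′, where z′ agrees with x′.

For (ii), chase x toward each given state and return. This gives a closed walk of O(|E|²) passes visiting every edge of U, which we call a *tour*. Chase z toward x, and then *carry* it along the tour by (i). The difference never grows, and it loses each edge that is visited. ∎

Keeping a list of near-solutions and comparing its members is an idea from Lovász's matching algorithms (see [13]).

## 3. LABELLING

A *context* for a set A of edges assigns values to the ends outside A. To work in a context is to pin those ends and disregard their edges.

A *block* is a set A of edges together with a *record*. The record consists of the restrictions to A of some near-solutions, its *base states*. These share one context, the *base context*, and are connected by passes within A. Every edge of A is the defect of one of them. Whenever a procedure below absorbs the defect of a near-solution of N, it stops with a solution. We may therefore assume that this is impossible in a base state.

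A *witness* is a member of the record with one end of its defect flipped. In the base context it is forbidden at exactly one vertex v. Its values γ on the ends of A at v form an *odd view*. Let Z_A(γ) be the part in A of its circuit. For c ∈ Z_A(γ), we call γ + c an *even view*, and we call the witness with c flipped a *position*.

The views and the sets Z_A(γ) are the labels at v. Because the record is connected, a position has an even view at every vertex of A, and the views at any one vertex are connected by the flips γ ↔ γ + c. Odd and even views have opposite parities.

Write β[γ] for the word β with its values on A replaced by γ. We say β *fits* A if, for each odd view γ at its vertex,

- β[γ] is forbidden, and
- the ends c of A for which β[γ] + c is allowed are exactly those of Z_A(γ).

This depends only on the values of β outside A. The sets Z(β[γ]) are then the *circuits of A in β*. A state or context fits A if it does so at every vertex.

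A block A is *firm* if the following holds for every allowed word β that fits A and has an even view on it:

> if b ∉ A and β + b is forbidden with a circuit meeting A, then b lies in a circuit of A in β.

A single edge, with one near-solution as its record, is a firm block. Pinning ends outside a block preserves firmness. Firm blocks take the place of blossoms.

**Lemma 3.** *Let the word β fit A.*

(i) *Let β′ be an allowed word agreeing with β at all ends outside A that lie in circuits of A. Suppose its values on A are an odd view with one end flipped. Then β′ fits A with the same circuits, and its view is even.*

(ii) *A pass whose circuit avoids A preserves fitting.*

(iii) *Let b ∉ A lie in no circuit of A in β. If β[φ] + b has a circuit meeting A for one even view φ, it has such a circuit for every even view. Hence enlarging a record preserves firmness.*

*Proof.* For (i), apply Lemma 1(ii) along the connected family of views. Part (ii) is Lemma 1(iii).

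In (iii), if some β[φ] + b is allowed, then all are, by (i). If one has a circuit avoiding A, then all have that circuit, by Lemma 1(ii). ∎

Records are enlarged by *copying*. Take a walk within A, in a context that fits A, starting at a member of the record. Repeat it in the base context and record each state reached. As long as the other context fits the enlarged record, the next pass is also valid in the base context. So copying finds a solution, or makes the other context cease to fit, or records the whole walk.

**Lemma 4.** *Let A and B be firm blocks, with base states y and w whose defects lie on the same edge. In time polynomial in the sizes of the network and the records, we can find a solution or a firm block U ⊇ A ∪ B. If w does not fit A, then U ≠ A.*

*Proof.* We keep w fixed. We may replace y by a near-solution closer to w that has the same part on A and still fits A. After each replacement we begin again. Let U consist of A, B and the edges on which y and w differ. If finally U = A, then w has the context of y and fits A. This proves the last assertion.

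*First we connect w to y.* Let y walk through the record of A and return. On the way, for each end c ∉ A that lies both in a circuit of A and in y △ w, let it pass to c and back. Chase w toward y and carry it along this walk.

The result z has z △ y ⊆ w △ y, and it agrees with y on A and on the circuits of A. It therefore fits A. If z ≠ y, replace y by z. Otherwise we have a walk from w to y within U.

Give U the record consisting of this walk, the record of A in the context of y, the record of B in the context of w, and a tour of U.

*Next we make U firm.* Suppose firmness fails at a vertex v, for values o on the ends outside U at v and for an end b. Work in the base context of U altered at v to o. Call this context o, and call it o + b when b is flipped.

By Lemma 3(iii), flipping b in y gives a circuit Q meeting U. The circuit Q avoids A, because A is firm and b lies in no circuit of U. If Q also avoided y △ w, it would meet B and would be the circuit obtained by flipping b in w. Firmness of B excludes this in the same way.

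So flip b, flip an end of Q in y △ w, and chase the new defect toward w. Stop at the first of the following events.

(a) *A circuit meets A.* Until then A has fitted, by Lemma 3(ii). Firmness supplies a witness of A which gives a solution in context o + b.

(b) *The new defect is absorbed.* We have a near-solution in context o + b. Carry it along the tour, permitting a chase to finish by flipping b back. It cannot come to agree with y on U, since y + b is forbidden. So we obtain a solution in context o or o + b.

(c) *The end b is flipped back.* We have a near-solution y′ in context o that fits A and is closer to w. Lemma 2(ii) gives a solution in context o or a walk from y to y′.

If we have a solution in either context, chase y toward it in context o. Continue until the defect can be absorbed or a circuit contains b, and copy this walk. Afterwards either o does not fit U, or b lies in a circuit of U.

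If instead we have a walk to y′, continue it through the record of A and copy it. Either o ceases to fit U, or y′ is a near-solution fitting A in the base context of U. In the latter case it replaces y.

Between replacements, each triple (v, o, b) is treated at most once. At most |D_v| choices of o fit U, so the time is polynomial. ∎

After each use of Lemma 4 we thin the record. We keep one member for each odd view and each edge, and reconnect these by Lemma 2(ii). No view is lost, so the block stays firm. The size of its record is then bounded by a fixed polynomial in the size of N.

Let 𝒜 be a family of disjoint firm blocks, with union R. A near-solution is *standard* if it is a position on one block, the *open* block, and a witness on every other block.

When a state fits a block A on which it is a position, a *move* of A does one of two things:

- it replaces the position by another position; or
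- it replaces the position by a witness, forbidden at some vertex v, and flips an end c ∉ A of the resulting circuit.

The second is called a *move at v to c*.

The labelling starts from a near-solution x.

**Rule 0.** *Make the defect of x a block.*

Each round begins by forming a tour from x, chasing toward one base state for each edge of R. The states of the tour are put in a list K. They are examined in order by Rules 1–3, after which Rule 4 is applied.

**Rule 1** ("new edge"). *If the defect of the examined state is outside R, make it a block and begin a new round.*

**Rule 2** ("enlarge"). *If the state does not fit the block A containing its defect, apply Lemma 4 to A and the one-edge block given by this state. While the resulting block meets another block, unite the two by Lemma 4. Begin a new round.*

**Rule 3** ("record"). *Otherwise, working in the context of the state, join the record of A to the state by Lemma 2(ii), and copy the walk. If a new view appears, begin a new round.*

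**Rule 4** ("scan"). *For each state in K, make every move of its open block at a vertex v to an end c. Examine the result by Rules 1 and 2. If neither applies, add it to K, unless K already has a state with the same word at v and the same open block. Stop when all of K has been scanned.*

There are polynomially many rounds. Rules 1 and 2 increase 2|R| − |𝒜|, and a fixed block has polynomially many views. Each round takes polynomial time.

In the last round, the part of every tour state on the block of its defect is recorded. Any other block keeps its values until the tour next enters it, or has kept them since the tour last left it. So it carries a witness. Thus the tour is a sequence of moves between standard states.

The states added by Rule 4 are also standard. Such a state fits the block just entered, so that block's odd view must have been at v, and c turns its witness into a position.

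## 4. STRUCTURE OF LABELLED GRAPHS

Call (𝒜, x) *closed* if

- every state obtainable from x by moves of open blocks, including x, is standard and fits its open block, and
- every block is open in one of these states.

The circuits of the open blocks then lie in R, and moves are reversible. The rules examine only polynomially many of these states. We first show that this is enough.

Fix a vertex v and a set S of disjoint firm blocks having ends at v. A block is *odd* or *even* in a word according to its view there. An allowed word is *good* if

- each block of S is odd or even,
- the word fits each even block of S, and
- the circuits of each even block of S lie in that block and the odd blocks of S.

An *exchange* in a good word α does one of two things. It may replace one even view of a block by another. Or it may form α[γ] + c, where γ is an odd view of an even block Y and c ∈ Z(α[γ]) lies in another block B. In that case Y *enters* and B *leaves*.

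Exchanges between good words are reversible. A *chain* is a sequence of exchanges in which each entering block after the first is the one that has just left.

**Lemma 5.** *Let α be good.*

(i) *Changing an even view gives a good word with the same circuits.*

*Let β arise from α when Y enters and B leaves.*

(ii) *The word β fits every even block F ≠ Y of α, and the circuits of F in β lie in blocks of S.*

(iii) *If β fits B, and the circuits of B lie in B and the odd blocks of β, then β is good.*

*Proof.* Part (i) follows from Lemma 3(i). We may therefore regard the exchange as a single pass. Its circuit avoids F, so β fits F. By Lemma 1(iv), each circuit of F in β lies in the union of its former circuit and the circuit of the pass. This proves (ii).

For (iii), it remains to show that no circuit of F meets B. The circuits of B avoid F, so B fits with the same circuits whichever even view F has. If a circuit of F met B, firmness of B would put an end of F in one of them. ∎

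**Lemma 6.** *Let X ∈ S be even in τ. Suppose the set 𝒢 of words obtainable from τ by exchanges in which X never enters consists of good words. Suppose also that either*

(a) *every chain from τ in which X enters first gives good words, or*

(b) *every block of S is even in some member of 𝒢.*

*Then every word obtainable from τ by exchanges is good.*

*Proof.* All words in this proof agree with τ outside S. Let r be the number of odd blocks in τ. A *candidate* is an allowed word with r odd blocks in which every other block carries an odd view with one end flipped. Exchanges in good words with r odd blocks produce candidates. So it suffices to prove that every candidate is good.

Suppose Y is even in a good word α and odd in an allowed word β. Let Y enter with its view in β, and flip an end of the circuit at which the result differs from β. We call this an *advance* toward β. It increases the number of odd views shared with β. Advancing within 𝒢 shows that

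(1) no allowed word has more than r odd blocks other than X.

Let Δ(α, β) be the set of blocks that are odd in both words, with different views. Suppose some candidate is not good. Choose such a β, and α ∈ 𝒢, with Δ = Δ(α, β) as small as possible.

*Step 1: adjusting α.* Advances do not enlarge Δ. So we may assume that every block other than X that is odd in β is odd in α. There are two possibilities.

- The two words have the same odd blocks. Put Δ⁺ = Δ.
- X is odd in β, and exactly one block B is odd in α but not in β. Put Δ⁺ = Δ ∪ {B}.

No even block F ≠ X of α has a circuit meeting Δ, since an exchange would then make Δ smaller.

Suppose the circuits of such an F avoid Δ⁺. By Lemma 3(i), F has the same circuits in β, so an exchange using F can be made in both words. This leaves Δ⁺ unchanged. The new candidate is not good, since otherwise Lemma 5, applied to the reverse exchange, would make β good.

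Use such simultaneous exchanges to lead α toward τ under (a). Under (b), lead it toward a word in which a block of Δ⁺ is even. We arrive at one of two cases.

*Case I.* The circuits of all even blocks other than X avoid Δ⁺. Moreover α = τ under (a), and Δ⁺ is empty under (b).

*Case II.* An even block F ≠ X has a circuit meeting B. Let α₁ ∈ 𝒢 be obtained when F enters and B leaves. Then Δ(α₁, β) = Δ. As before, no even block of α₁ other than X has a circuit meeting Δ.

*Step 2: approaching β.* Start from α, and proceed as follows while the current word is good. Advance toward β if possible. Otherwise the current word has the same odd blocks as β. In that case, if an even block has a circuit meeting an odd block whose view differs from β, let the first enter and the second leave.

A step of the second kind is followed by an advance, so the process terminates. If it ended at a good word with no step available, Lemma 3(i) would make β good. It therefore reaches a word that is not good.

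In Case I, only X and the blocks of Δ⁺ can take part, since the other even blocks keep their circuits. Exactly one of the participating blocks is even at any time. The process is thus a chain beginning with X, and it is empty under (b). This is a contradiction.

Consider Case II. Each word of the process has at most one odd block that is not odd in β, and that block is even in α or in α₁. Compare the word with that member of 𝒢. By minimality, the word is good unless all blocks of Δ already have their views in β.

The first failure therefore has the following form. From a good word ρ, a block Y enters with view γ, and a block B* that is not odd in β leaves. Either Y ∈ Δ, or else Δ is empty, Y = X and ρ = α. Call the resulting word σ.

Let α′ ∈ {α, α₁} have B* even, and let F* be the one block that is odd in α′ but not in β. Write η for the view of F* in α′. Then F* is even in ρ, and F* ≠ Y.

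In α′, give B* the view it has in ρ. The resulting circuit avoids Δ and contains an end at which ρ differs, so it meets F*. By Lemma 1(ii) it is also the circuit of ρ[η]. Hence there is an exchange from ρ in which F* enters and B* leaves.

The result ρ₁ of this exchange is good. If Δ is empty, it belongs to 𝒢. Otherwise Δ(α′, ρ₁) ⊆ Δ − {Y}, and minimality applies.

*Step 3: σ is good.* By Lemma 5(i) we may take the view of F* in ρ and σ to be η + a, with a ∈ Z_{F*}(η). The word σ fits F*, by Lemma 5(ii).

The words σ[η] and ρ₁[γ] agree outside B*, and the circuit of the latter avoids B*. They therefore have the same circuit, which contains a. Thus ρ₁[γ] + a is an exchange from ρ₁, and it agrees with σ outside B*. By Lemma 5(ii), σ fits B* and the circuits of B* lie in blocks of S.

Suppose one of these circuits meets another even block. Go through the views of B*, starting from its view in σ, to the first such circuit. Until then the other even blocks continue to fit. Firmness of the block met now gives an allowed word with r + 2 odd blocks, contrary to (1).

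So Lemma 5(iii) makes σ good, a contradiction. ∎

**Theorem 2.** *If the labelling stops without a solution, then (𝒜, x) is closed. For every closed pair and every vertex v, all words obtainable from x_v by exchanges are good with respect to the set of all blocks at v.*

*Proof.* Let K be the final list or, for a closed pair, the set of all states obtainable by moves. In either case K has three properties.

- Its members are standard and fit their open blocks.
- It contains a sequence of moves from x opening every block.
- For each move at v to c from a member, some member has the resulting word at v and has the block of c open.

In particular, the circuits of an open block meet only itself and odd blocks.

Fix v. We enlarge S from the empty set, keeping good all words obtainable from x_v by exchanges within S. Let X be the first block at v outside S that the sequence opens, and let τ be the word at v at that moment. Then τ is obtainable by exchanges within S, and X is even in it.

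Every chain from τ beginning with X can be followed in K. Add to S the block X and every block that leaves in such a chain. The new blocks other than X are odd in τ, so τ is good for the enlarged set.

By Lemma 5(iii), the words of these chains are good for the enlarged set. So are the words obtained by exchanges within the old set. Lemma 6(a) completes the inductive step.

Finally, a move changes each word by at most one exchange. All words met in a sequence of moves are therefore good, which gives closedness. ∎

One consequence will be used repeatedly. The circuits of blocks in the words obtainable from x_v lie in R. So Lemma 1(ii) gives:

(2) if a change outside R leaves one of these words allowed, it leaves all of them allowed, with the same circuits.

In particular, closedness survives pinning outside R. It also survives replacing x by a near-solution with the same part on R.

**Lemma 7.** *Let the state y have exactly two defects, d and d′. Suppose y fits a firm block A and is a position on it, with defect d. Suppose d′ avoids A and its circuits. Let z be a state with no defect other than d. Then at least one of the following holds.*

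(i) *The state z has the defect d and agrees with y on A and on all circuits of A. Thus every move of A can be made in both states.*

(ii) *There are states y′ and z′ with y′ △ z′ a proper subset of y △ z. Here y′ is y or arises from y by a move of A. The state z′ has at most one defect, and any defect it has is a defect of y′.*

*Proof.* Chase d′ toward z, until it is absorbed or a circuit meets A.

Suppose a circuit meets A. The block has fitted until then, so firmness supplies a witness that removes both defects. Let z′ be the resulting solution. Put the same witness into y. Its circuit contains an end c ∉ A at which z′ differs, and the move to c gives (ii).

Suppose d′ is absorbed. The resulting state lies between y and z and agrees with y on A. It gives (ii) unless it equals z.

If it equals z, let y and z walk together through the record of A. By Lemma 1(ii) they can do so until a circuit of A contains an end c ∈ y △ z. If this never happens, (i) holds. Otherwise let y′ be the result of the move to c, and chase the other state toward y′. This gives (ii). ∎

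A closed pair does not tell us every end by which a defect can leave R, since a walk may use views that were never labelled. But such an exit leaves a trace in x itself.

**Lemma 8.** *Let (𝒜, x) be closed, and suppose no solution agrees with x outside R. Suppose some state has no defect in R and differs from x outside R only at the end b. Then x + b is a state.*

*Proof.* Disregard the edges outside R. Attach to b a pendant edge d′ whose other end is pinned at the value opposite to x(b). Every state y obtainable from x by moves now has d′ as a second defect, and the given state becomes a solution.

Choose such a y, and a state z with no defect other than the defect of y in R, so that |y △ z| is least. Outcome (ii) of Lemma 7 would either contradict minimality or give a state whose only defect is d′. The latter would be a solution of the original network agreeing with x outside R.

So outcome (i) holds. Every move can be made in both states, and it produces another minimal pair with the same difference. Every block can be opened, so the difference avoids R. Moving back to x proves the lemma. ∎

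Given a vertex t and a near-solution x, call a state *switched* if its parity at t differs from that of x.

**Theorem 3.** *Let (𝒜, x) be closed, and let t be a vertex whose ends in R are all pinned. Suppose the network has a solution and every solution is switched. Then some switched near-solution has the same defect as x.*

*Proof.* We use induction on Σ|D_v|. If a solution agrees with x at an unpinned end outside R, pin that end and apply induction. We may therefore assume that

(3) every solution differs from x at every unpinned end outside R.

Fix a solution g and chase x toward it. The defect cannot be absorbed while it is within R, since that would give an unswitched solution. So it leaves R by an end b, at a vertex other than t. By Lemma 8, x + b is a state.

In x + b, chase the new defect toward g, flipping only ends outside R, for as long as possible.

If it is absorbed, we obtain a near-solution x′ agreeing with x on R. If x′ is switched we are done. Otherwise pin b at its new value and apply induction to x′, using (2).

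If it is not absorbed, we stop at an unswitched state h. This state agrees with x on R and has a second defect f outside R. Let a be the end of f that differs from g. Then h + a is forbidden, and it agrees with g at every end of its circuit outside R.

Form N′ by pinning every end outside R at which h agrees with g. Both h and g are states of N′. The network N′ is smaller than N, because b is now pinned.

*Both defects of h can be moved freely.* In N′, regard f as a one-edge block. At either vertex of f, consider the words obtainable from h by exchanges of the old blocks. By (2), flipping the end of f in any of them gives a forbidden word whose circuit has no other end outside R. By firmness, that circuit avoids the old even blocks.

These words are therefore good with f included, and Lemma 6(b) applies with X = f. Let Ψ be the set of states obtained from h by moving either open block. It follows that each member of Ψ has two open blocks and fits both. The circuits of each open block avoid the other and lie in R ∪ {f}.

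*One defect can be removed.* In N′, chase f from h toward g. It cannot cancel the other defect, since that would give an unswitched solution. So it is absorbed, giving a near-solution z₀ with the defect of x. If z₀ is switched we are done.

Otherwise z₀ differs from g at some end s at t. This end lies outside R ∪ {f}, and z₀(s) = h(s). By (3), no solution has that value at s.

Choose y ∈ Ψ and a near-solution z of N′ so that |y △ z| is least, subject to two conditions: z(s) = h(s), and the defect of z is a defect of y. The pair (h, z₀) shows that such pairs exist.

Apply Lemma 7 to the block containing the defect of z. Outcome (ii) would give a smaller pair or a solution with the value h(s). So outcome (i) holds. Consequently every sequence of moves of this defect can be made in both y and z, and the two states agree on every block so opened. Those blocks form a closed pair with z in N′.

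We can choose the moves so that the defect becomes one of the two defects of h. As long as the open block is not open in h, give it the witness it has in h, and move to an end that differs from h. Each such move increases the number of blocks carrying their witnesses in h. When a block that is open in h is reached, give it its position in h.

*Conclusion.* There is now a switched near-solution z₁ with the same defect as z. If z is switched, take z itself. Otherwise apply induction in N′. Its hypothesis at t holds: the end of f other than a is pinned, and a is not at t because its circuit contains an unpinned end of R.

If the defect of z₁ is that of x, we are done. If it is f, chase z₁ toward x in N. The first flip restores f to its value in x, so by (3) the chase cannot end in a solution. It ends at the defect of x, with the parity at t unchanged. ∎

## 5. THE ALGORITHM AND ITS VALIDITY

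**Lemma 9.** *Let x be a near-solution and t a vertex such that every solution is switched. Suppose that for each edge with an unpinned end at t we are given a near-solution with its defect on that edge. Then a solution, if one exists, can be found in polynomial time.*

*Proof.* The *key* of a near-solution consists of its word at t and its defect. Keep a table with one near-solution for each key encountered, beginning with x. Treat each entry in three ways, entering the states obtained.

- Try to absorb its defect at either end, and make every possible pass.
- Chase it toward each given near-solution, entering all intermediate states.
- Pin all ends at t, run the labelling, and enter the states of the last tour.

There are polynomially many keys, and no entry is switched. Suppose a solution exists but none is found.

Consider pairs (y, z) in which y is an entry and z is switched, with either no defect or only the defect of y. Choose a pair for which the set W of ends at t where they differ is smallest. The set W is nonempty, and its ends are unpinned.

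We claim that *in a minimal pair, a solution z can be replaced by a near-solution with the defect of y and the same set W.* Consider the labelling from y.

If its set R contains the edge of an end in W, some entry has the word y_t and its defect on that edge. One step from this entry toward z gives a solution, or an entry closer to z at t. Both are excluded.

Otherwise, pin only the ends at t outside W. The blocks have only pinned ends at t, so they remain firm and the pair remains closed. Theorem 3 gives a switched near-solution with the defect of y, differing from y at t only within W. By minimality it differs on all of W. This proves the claim.

So take z to be a near-solution. Follow the recorded chase y = y₀, y₁, … toward a given state whose defect is the edge of an end in W. We show inductively that some switched near-solution z_i has the defect of y_i and differs from y_i at t exactly on W. Consider the pass from y_i to y_{i+1}.

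*The pass is not at t.* Chase z_i toward y_{i+1}. The difference at t cannot grow, so it remains W. If a solution results, apply the claim to the entry with the key of y_{i+1}.

*The pass is at t and its circuit avoids W.* Make the same pass in z_i, by Lemma 1(ii).

*The pass is at t and its circuit contains some c ∈ W.* The pass from y_i to c also leads to a key in the table. Chasing z_i toward its result gives a pair whose difference at t lies in W − {c}. So this case cannot occur.

At the end of the chase, y_i and z_i have the same defect on an edge where they should differ. This contradiction proves the lemma. ∎

From now on R denotes any set of edges containing the defect of x. Let N_R be the network with all ends outside R pinned at their values in x. Call R *explored* if N_R has no solution and, for each edge of R, we have a near-solution of N_R with its defect on that edge.

An *exit* from R is a near-solution whose defect is outside R and which differs from x outside R at just one end.

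**Lemma 10.** (i) *For an explored set, we can find an exit or show that none exists in polynomial time.*

(ii) *Suppose a network has no solution and one near-solution x is given. Then in polynomial time we can find every defect that occurs in a near-solution, together with a near-solution having it.*

*Proof.* (i) Let b be an end outside R, at a vertex t. Free b and then pin all ends outside R at their values in x. The solutions of the resulting network correspond to the exits at b, by flipping b.

By Lemma 2(ii), every exit is joined to x by a walk, so it has the parities of x. Every solution of the new network is therefore switched at t. Apply Lemma 9 for each b.

(ii) Start with R consisting of the defect of x, and add the defect of an exit for as long as one exists. Each set obtained is explored. The final set contains the defect of every near-solution, because a chase from x that left the set would produce an exit.

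To prescribe the values at the ends of the defect as well, repeat this with each single end pinned in turn. Do so from x and from each near-solution one pass away. The latter starting points cover the defect of x with its values reversed. ∎

**Lemma 11.** *If R is explored and e ∉ R, we can find a solution of N_{R∪{e}} or show that none exists in polynomial time.*

*Proof.* In N_{R∪{e}}, cut e into two pendant edges whose new ends are pinned at the value of e in x. Call this network N°. It has no solution. By Lemma 2(ii), all its near-solutions are joined to x by walks, so they have the parities of x.

The solutions of N_{R∪{e}} correspond to the states of N° whose defects are exactly the two pendant edges. Suppose g is such a state. Chase its defects toward x in turn. They cannot cancel, so one of them is absorbed, at some vertex t. A walk then leads to x.

In reverse, g is reached from x by passes, then one single flip at t creating a second defect, and then more passes.

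For each choice of t, keep a table of states with one or two defects. The key of a state is now its word at t together with its defects. Begin with x, and from each entry do the following.

- Make all passes at t.
- If there is only one defect, make all allowed single flips at t that create a second.
- For each defect, pin the ends at t, hold the other defect fixed if there is one, and apply Lemma 10(ii).

To hold a defect fixed, pin its ends and interchange the names 0 and 1 at one of them.

The networks in the third operation have no solution. For an entry with one defect this is clear. For an entry with two, a solution would be a near-solution of N° with the wrong parity at t.

Every key on the route from x to g enters the table. A step at t depends only on the key, so it is covered by the first two operations. For any other step, take the entry with the previous key and chase its defects in turn toward the next state of the route. The word at t does not change. No defect is absorbed or cancelled, since that would give a solution of N° or a near-solution with the wrong parity. So the key reached by each chase is found by the third operation, and at most two applications produce the next key.

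The tables have polynomial size, and one of them contains the key of g. ∎

*Proof of Theorem 1.* First suppose a near-solution x is given, and let R consist of its defect. Unless that defect can be absorbed at once, R is explored.

Look for an exit by Lemma 10(i). If there is none, N has no solution: a chase toward a solution would either end in a solution of N_R or produce an exit. If there is an exit, with defect e, apply Lemma 11. Either we find a solution, or R ∪ {e} is explored and we repeat. There are at most |E| repetitions.

In general, start from any state. Keep one defect, and cut each other defect into two pendant edges whose new vertices allow both values. We now have a near-solution of a relaxed network. If the relaxed network has no solution, neither has N. Otherwise its solution gives a state of N with fewer defects. At most |E| such stages are needed. ∎

## 6. CONSEQUENCES

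The analogue of finding a maximum matching is finding a state with the fewest defects.

**Corollary 1.** *In any network, a state with the minimum number of defects can be found in polynomial time.*

*Proof.* To test whether k defects suffice, subdivide each edge e by a vertex with a third edge, and allow there the words of even parity. Lead the third edge to a new vertex q_e, and join q_e to each of k further vertices shared by all e.

At q_e, allow the zero word and the words with a 1 on the third edge and on exactly one other edge. At each of the k shared vertices, allow the words with at most one 1.

These are delta-matroids with short lists. The new network has a solution exactly when N has a state with at most k defects. ∎

Let Γ be a finite set of Boolean relations containing the two unary constant relations. Schaefer [14] showed that the unrestricted satisfiability problem for Γ is polynomial in certain listed cases and NP-complete otherwise. Feder [8] showed that in the NP-complete cases, if some member of Γ is not a delta-matroid, the problem remains NP-complete with two occurrences of each variable (see also [12, Theorem 7]).

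**Corollary 2.** *Let Γ be a finite set of nonempty Boolean relations containing both unary constants. Satisfiability over Γ, with each variable occurring at most twice, is solvable in polynomial time if Γ falls in one of Schaefer's polynomial cases or consists of delta-matroids. In every other case it is NP-complete.*

*Proof.* Only the delta-matroid case remains. Take the constraints as vertices and the variables as edges. A variable occurring once receives a pendant vertex allowing both values. A loop is subdivided by an equality constraint. Theorem 1 then applies. ∎

The degree of the polynomial in Theorem 1 is large, and we have not tried to reduce it. The proofs also give no method for optimizing a linear objective over the solutions.
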